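\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\Sig}{\mathbf{\Sigma}}
\newcommand{\Del}{\mathbf{\Delta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Rh}{R_{\mathrm{hop}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Multihop Remote Vector Gaussian Source Coding at High Resolution: Beyond the Sum of Local Rate-Distortion Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
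We study remote vector Gaussian source coding over a routing tree. Every node sends one message to its parent, and the fusion center must meet a covariance distortion constraint. The sensors may have arbitrary ranks. In the high-resolution limit, we approximate the minimum weighted sum-rate over all codes by the optimized sum of the local rate-distortion functions minus an explicit saving. The saving depends only on the link weights and on the ranks of groups of consecutive sensors. If the observations are independent, or Markov along the network, our upper and lower bounds differ by less than 2 bits per transmitted dimension on a line, whatever its length and the source dimension. On a tree with $L$ nodes the gap grows by at most $\frac12\log_2(1+\log_2L)$ bits, and for other correlations by an explicit mutual information. The saving is unbounded: on a long line of single-microphone nodes in general position, with equal weights and a source of dimension $n_x$, requantizing at every hop wastes at least $\frac12\log_2 n_x-2$ bits per dimension. For lines with Markov observations we also find the exact high-resolution sum-rate in two cases, one being nearly orthogonal single-microphone nodes under a mean-squared error constraint.
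\end{abstract}

\section{Introduction}

\subsection{Notation and Problem Statement}
A source $\mb x\in\mathbb R^{n_x}$ is measured by nodes $1,\dots,L$, which form a tree rooted at a fusion center $0$. Node $v$ observes $\mb y_v$. The side information $\mb y_0$ of the fusion center may be absent. The vectors $\mb x$ and $\mb y=(\mb y_0,\dots,\mb y_L)$ are zero-mean, jointly Gaussian and i.i.d.\ over time, and $\Sig_{\mb y}\succ\mb 0$. We write $p(v)$ for the parent of $v$, $T_v$ for the set consisting of $v$ and its descendants, and $\bar{\mb y}_v$ for all observations outside $T_v$. The link from $v$ to $p(v)$ is called link $v$.

Covariance matrices are written $\Sig$ with a subscript. Logarithms are natural unless a base is shown. For $\mb A\succeq \mb 0$, $|\mb A|$ is the product of the nonzero eigenvalues and $\mb A^{-1}$ is the inverse on the range. The orthogonal projection onto a subspace $\cU$ is $\mb P(\cU)$, and $\cU\ominus\cV=\cU\cap\cV^\perp$ for $\cV\subseteq\cU$.

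In a code of block length $N$, node $v$ maps its $N$ observations and the messages of its children to a message $m_v$ with at most $e^{NR_v}$ values. The fusion center forms estimates $\hat{\mb x}(1),\dots,\hat{\mb x}(N)$ from its observations and its incoming messages. Given weights $\lambda_v>0$, the network rate-distortion function (RDF) is
\begin{equation}\label{rdf}
R(\mb D)=\inf\sum_{v=1}^L\lambda_vR_v\quad\text{subject to}\quad \frac1N\sum_{i=1}^NE\big[(\mb x(i)-\hat{\mb x}(i))(\mb x(i)-\hat{\mb x}(i))^T\big]\preceq\mb D,
\end{equation}
with the infimum over all codes of all block lengths. We work at high resolution:
\begin{equation}\label{hr}
\mb D=\Sig_{\mb x|\mb y}+\eps\Del,\qquad \Del\succ\mb 0,\qquad \eps\to0 .
\end{equation}
The symbols $o(\cdot)$ and $O(\cdot)$ refer to this limit, with the network, the statistics, the weights and $\Del$ fixed.

Write $E[\mb x|\mb y]=\sum_{v=0}^L\mb C_v\mb y_v$. We assume that the columns of $\mb C_1,\dots,\mb C_L$ together span $\mathbb R^{n_x}$. The individual ranks are arbitrary. Since $\mb x-E[\mb x|\mb y]$ is independent of $\mb y$, the constraint asks the fusion center to estimate $\mb s=\sum_{v\ge1}\mb C_v\mb y_v$ with error covariance at most $\eps\Del$. Define
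\begin{equation}\label{defs}
\mb s_v=\sum_{u\in T_v}\mb C_u\mb y_u,\qquad \mb K_v=\Sig_{\mb s_v|\mb y_{p(v)}},\qquad \cU_v=\operatorname{range}\mb K_v,\qquad r_v=\dim\cU_v,\qquad \rho=\sum_{v=1}^L\lambda_vr_v .
\end{equation}
The space $\cU_v$ is spanned by the columns of the $\mb C_u$, $u\in T_v$. Link $v$ has to carry $r_v$ dimensions, so a weighted sum-rate divided by $\rho$ is a rate \emph{per transmitted dimension}.

In \emph{hop-by-hop coding}, each node decodes its incoming messages, adds its own term, and encodes the resulting estimate of $\mb s_v$ with a new Wyner--Ziv code of distortion $\mb Q_v$. The distortions add up. Summing the local RDFs and optimizing the allocation gives, up to $o(1)$,
\begin{equation}\label{hop}
\Rh(\mb D)=\min\Big\{\sum_{v=1}^L\frac{\lambda_v}2\log\frac{|\mb K_v|}{|\mb Q_v|}\ :\ \mb Q_v\succeq\mb 0,\ \operatorname{range}\mb Q_v=\cU_v,\ \sum_{v=1}^L\mb Q_v\preceq\eps\Del\Big\}.
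\end{equation}
We ask how far $R(\mb D)$ lies below $\Rh(\mb D)$.

\subsection{Applications}
Zahedi \emph{et al.}\ \cite{isit} motivated the single-link RDF under a covariance constraint by wireless acoustic sensor networks. The local RDFs were to be added into a network sum-rate, which could then guide routing as proposed in \cite{jan}. In such a network $\mb y_v=\mb H_v\mb x+\mb n_v$ with independent noises, so that $\mb C_v=\Sig_{\mb x|\mb y}\mb H_v^T\Sig_{\mb n_v}^{-1}$. The companion paper \cite{dcc} takes the mixing matrices $\mb H_v$ to be invertible and leaves the non-square case open. A node with fewer microphones than there are sound sources has a rank-deficient $\mb C_v$, and we will see that this changes the form of the answer.

The same model describes a chain of multi-antenna receivers that computes a linear estimate of many users' signals over finite-rate links \cite{park,aguerri}.

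\subsection{Related Work}
For one link, the problem was solved for the mean-squared error in \cite{tian}. For a covariance constraint it was bounded in \cite{isit} and solved in \cite{tsp}.

For several hops, sequential schemes were given in \cite{draper,jan}. Cuff, Su and El Gamal \cite{cuff} considered the sum of two scalar sources over two hops. They identified the choice between forwarding and recompressing, and found the sum-rate within one bit when the first source is the weaker one. Yang, Grover and Kar \cite{yang} proved that recompression at every hop is optimal in the high-resolution limit for a weighted sum of independent scalar sources on a tree. This is the closest result to ours. It covers the situation in which every node disturbs the whole of the partial sum that it receives. Vector schemes appear in \cite{park,aguerri}, and \cite{aguerri} compares them numerically with a lower bound of Wyner--Ziv type. Lossless computation on trees was solved in \cite{sefid} under the Markov condition that we also use. We know of no earlier converse for the lossy vector problem that is tight within a constant per dimension, uniformly in the number of hops.

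Our starting point is that a linear functional of the partial sum need not be requantized as long as it annihilates the contributions of the nodes it passes. Such functionals can exist even when each node alters every coordinate in a fixed basis. We count them by a collection of intervals, and show that the lengths of these intervals determine the saving over (\ref{hop}) up to the gap in Theorem~\ref{main}.

Several ingredients are borrowed. The converse uses the orthogonal error increments of \cite{yang} and, like \cite{yang}, hides small perturbations in the Gaussian observations of later nodes. It also conditions on a hidden variable that makes the observations independent, as in \cite{oohama,wagner}. Describing a rank function by intervals is the barcode of persistent homology \cite{zomo}. Rounding a state only once per block is known to reduce roundoff noise in digital filters \cite{barnes}. The new elements are the nested code of Section~\ref{upper}, the matrix inequalities of Lemma~\ref{life}, and the matching of the two.

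Section II develops the linear algebra. Section III states and proves the bounds. Section IV evaluates them and gives the exact cases, and Section V lists what remains open.

\section{Interval Decomposition}
Let every node $v\ge1$ that has children select one of them. Joining each such node to the selected child splits the nodes $1,\dots,L$ into disjoint paths, called \emph{branches}. Let $\kappa$ be the largest number of branches met by a route from a node to the fusion center. A line has $\kappa=1$. If the child with the largest subtree is always selected, the subtree size at least doubles at each change of branch, and so $\kappa\le1+\log_2L$.

When we discuss a single branch, we number its nodes $1,\dots,l$ towards the fusion center and put $T_0=\emptyset$. Let $\cV_v$ be the span of the columns of the $\mb C_u$ with $u\in T_v\setminus T_{v-1}$. On a line this is the range of $\mb C_v$. For $u\le v$ define
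\begin{equation}\label{rank}
\cV_{u,v}=\cV_{u+1}+\dots+\cV_v,\qquad r(u,v)=r_v-\dim\cV_{u,v},\qquad \cW(u,v)=\cU_u\cap\cV_{u,v}^\perp .
\end{equation}
Thus $\cU_v=\cU_u+\cV_{u,v}$, and $r(u,v)$ is the number of independent functionals on $\cU_v$ that are unaffected by everything entering the branch after link $u$. Let $r^\perp(u,v)=\dim\cW(u,v)$. Note that $r(v,v)=r^\perp(v,v)=r_v$.

\begin{lemma}\label{bars}
On each branch there is a unique multiset of intervals of links, called \emph{bars}, such that exactly $r(u,v)$ bars contain $[u,v]$ for all $u\le v$. The same holds for $r^\perp$.
\end{lemma}
\begin{IEEEproof}
Set $r$, $r^\perp$ and $\cW$ to zero when $u=0$ or $v=l+1$. By inclusion and exclusion, the multiplicity of $[u,v]$ must be
\begin{equation}\label{mult}
r(u,v)-r(u-1,v)-r(u,v+1)+r(u-1,v+1),
\end{equation}
and it suffices to show that this is nonnegative. The difference $r(u,v)-r(u-1,v)=\dim\cV_u-\dim(\cV_u\cap\cV_{u,v})$ is nonnegative and nonincreasing in $v$, which settles $r$. For $r^\perp$, the spaces $\cW(u-1,v)$ and $\cW(u,v+1)$ lie in $\cW(u,v)$ and intersect in $\cW(u-1,v+1)$.
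\end{IEEEproof}

Let $\cB$ and $\cB^\perp$ collect the bars of $r$ and of $r^\perp$ over all branches. For an interval $\beta$ put $\lambda(\beta)=\sum_{v\in\beta}\lambda_v$, and let $f(t)=t\log t$. The weights $\lambda(\beta)$ sum to $\rho$ over either collection. The \emph{saving} is
\begin{equation}\label{gamma}
\Gamma=\frac12\sum_{\beta\in\cB}\sum_{v\in\beta}\lambda_v\log\frac{\lambda(\beta)}{\lambda_v}=\frac12\sum_{\beta\in\cB}f(\lambda(\beta))-\frac12\sum_{v=1}^Lr_vf(\lambda_v).
\end{equation}
Define $\Gamma^\perp$ in the same way from $\cB^\perp$. Unlike $\Gamma$, it depends on the inner product.

In the next two proofs, the links of a branch are laid out as consecutive segments of the real line with lengths $\lambda_v$.

\begin{lemma}\label{growth}
We have $\Gamma^\perp\ge\Gamma-\rho\log2$. If $r_v$ is constant on each branch, then $\Gamma^\perp=\Gamma$.
\end{lemma}
\begin{IEEEproof}
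It is enough to treat one branch. For $u<v$, let $\omega(u,v)>0$ be the integral of $1/(t-s)$ over $s$ in segment $u$ and $t$ in segment $v$. For two adjacent segments of lengths $a$ and $b$, this integral is $f(a+b)-f(a)-f(b)\le(a+b)\log2$. By induction, the sum of $\omega$ over the pairs in an interval $\beta$ is $f(\lambda(\beta))-\sum_{v\in\beta}f(\lambda_v)$. Hence
\[
2(\Gamma-\Gamma^\perp)=\sum_{u<v}\omega(u,v)\big(r(u,v)-r^\perp(u,v)\big).
\]
If $r_v$ is constant, then $\cU_u=\cU_v\supseteq\cV_{u,v}$, and $r^\perp=r$. In general, $r(u,v)\le r_u$ and $r^\perp(u,v)\ge r_u-\dim\cV_{u,v}$, so
\[
r(u,v)-r^\perp(u,v)\le\min(r_u,r_v-r_u)=\int_0^\infty 1\{z/2\le r_u<z\le r_v\}\,dz .
\]
Since $r_v$ is nondecreasing, $\{u:z/2\le r_u<z\}$ and $\{v:r_v\ge z\}$ are adjacent intervals. The sum of $\omega$ between them is at most $\log 2\sum_v\lambda_v1\{r_v\ge z/2\}$. Integrating over $z$ gives $2\log2\sum_v\lambda_vr_v$.
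\end{IEEEproof}

A family of intervals on a branch is \emph{nested} if it contains all single links and any two members are disjoint or comparable under inclusion. The maximal members contained in an interval $\beta$ partition $\beta$. We call them the \emph{pieces} of $\beta$.

\begin{lemma}\label{nest}
There is a random nested family such that, for every interval $\beta$,
\begin{equation}\label{nesteq}
E\sum_{\gamma\text{ piece of }\beta}f(\lambda(\gamma))\ge f(\lambda(\beta))-\Big(1+\frac{\log2}2\Big)\lambda(\beta).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\sigma_0=2^U\sum_{v=1}^l\lambda_v$ with $U$ uniform on $[0,1)$. Take a uniformly shifted grid of cells of length $\sigma_0$, and halve the cells repeatedly. Independently, pick a uniform point $z_v$ in each segment $v$. The nonempty sets $\{v:z_v\in Z\}$, over all cells $Z$ of all lengths, almost surely form a nested family.

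Let $S$ be the union of the segments of $\beta$, of length $\ell=\lambda(\beta)$. For $z$ in the interior of $S$, let $Z(z)$ be the largest cell with $z\in Z(z)\subseteq S$, and let $\sigma(z)$ be its length. The distinct cells among the $Z(z_v)$, $v\in\beta$, are disjoint. They induce a partition of $\beta$ that refines the partition into pieces. Let $\mu_Z$ be the weight of the part induced by $Z$, and $\sigma_Z$ the length of $Z$. Then
\[
\sum_\gamma f(\lambda(\gamma))\ge\sum_Z\mu_Z\log\mu_Z\ge\sum_Z\mu_Z\log \sigma_Z=\sum_{v\in\beta}\lambda_v\log\sigma(z_v).
\]
The first step uses $f(a+b)\ge f(a)+f(b)$. The second is the log-sum inequality with $\sum_Z\sigma_Z\le\ell=\sum_Z\mu_Z$. The right side has expectation $E\int_S\log\sigma(z)\,dz$.

Let $\sigma^*$ be the largest cell length not exceeding $\ell$. Then $\log_2(\ell/\sigma^*)$ is uniform on $[0,1)$, so $E\log\sigma^*=\log\ell-\frac12\log2$ and $E\sigma^*=\ell/(2\log2)$. The integer $\log_2(\sigma^*/\sigma(z))$ counts the cell lengths $\sigma\le\sigma^*$ at which the cell of $z$ is not inside $S$. Averaged over the shift, the cells of length $\sigma\le \ell$ inside $S$ cover a length $\ell-\sigma$. Therefore
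\[
E\int_S\log\frac{\sigma^*}{\sigma(z)}\,dz=\log2\cdot E\Big[\sigma^*+\frac{\sigma^*}2+\cdots\Big]=\ell ,
\]
and (\ref{nesteq}) follows.
\end{IEEEproof}

The last lemma is the basis of the converse. Given matrices $\mb B_v\succeq\mb 0$ with range $\cU_v$, define, for $u\le v$ on a branch and $\mb e\in\cU_u$,
\begin{equation}\label{X}
X_{u,v}(\mb e)=\min_{\mb t\in\cV_{u,v}}(\mb e-\mb t)^T\mb B_v^{-1}(\mb e-\mb t)=\max_{\bphi\in\cU_v\ominus\cV_{u,v}}\big(2\bphi^T\mb e-\bphi^T\mb B_v\bphi\big).
\end{equation}
The two expressions are equal by least-squares duality. We call $(\mb B_v)$ \emph{admissible} if, on every branch,
\begin{equation}\label{adm}
\sum_{v=u}^l\lambda_vX_{u,v}(\mb e)\le\|\mb e\|^2\qquad\text{for all }u\text{ and all }\mb e\in\cU_u .
\end{equation}

\begin{lemma}\label{life}
There are admissible matrices with $|\mb B_v|\le\prod_{\beta\in\cB:\,v\in\beta}\lambda(\beta)$ for all $v$.
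\end{lemma}
\begin{IEEEproof}
Fix $v$, and define
\[
\cE_t=\begin{cases}\cU_v\ominus\cV_{t,v},&t\le v,\\ \cU_v\ominus(\cU_v\cap\cV_{v,t}),&t\ge v,\end{cases}
\qquad\qquad \mb B_v=\sum_{t=1}^l\lambda_t\mb P(\cE_t).
\]
The spaces $\cE_t$ increase up to $\cE_v=\cU_v$ and then decrease. In particular, $\mb B_v$ has range $\cU_v$.

\emph{Determinant.} Let $u\le v\le t$. Then $\cV_{u,v}+(\cU_v\cap\cV_{v,t})=\cU_v\cap\cV_{u,t}$ and $\cU_v+\cV_{u,t}=\cU_t$, so
\[
\dim(\cE_u\cap\cE_t)=r_v-\dim(\cU_v\cap\cV_{u,t})=r(u,t).
\]
Put $\cE_0=\cE_{l+1}=\{\mb 0\}$. In each $\cE_u\cap\cE_t$, choose a basis of a complement of $(\cE_{u-1}\cap\cE_t)+(\cE_u\cap\cE_{t+1})$. By (\ref{mult}), this gives one vector for each bar equal to $[u,t]$. By induction from long intervals to short ones, the vectors of the bars containing $[u,t]$ span $\cE_u\cap\cE_t$. There are $r(u,t)$ of them, so they form a basis. We have thus found a basis of $\cU_v$, indexed by the bars through $v$, in which $\cE_t$ is spanned by the vectors whose bars contain $t$.

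Let $\mathcal S$ be the span of the vectors of any $k$ bars $\beta_1,\dots,\beta_k$ through $v$. By Ky Fan's maximum principle, the sum of the $k$ largest eigenvalues of $\mb B_v$ is at least
\[
\tr\big(\mb P(\mathcal S)\mb B_v\big)\ge\sum_t\lambda_t\dim(\mathcal S\cap\cE_t)=\sum_{i=1}^k\lambda(\beta_i),
\]
with equality throughout for $k=r_v$. So the nonzero eigenvalues of $\mb B_v$ majorize the numbers $\lambda(\beta)$. The product is Schur-concave \cite{marshall}, which gives the determinant bound.

\emph{Admissibility.} Fix $u$. For $t\ge u$ let $\mb\Pi_t=\mb P(\cV_{u,t}^\perp)$, with the complement taken in $\mathbb R^{n_x}$, and let $\mb F=\sum_{t=u}^l\lambda_t\mb\Pi_t$. These projections are nested and hence commute. Also $\mb F\succ\mb 0$, since $\mb\Pi_u=\mb I$.

Let $v\ge u$ and $\bphi\in\cU_v\ominus\cV_{u,v}$, and let $\cE_t$ be the spaces belonging to $v$. For $u\le t\le v$ we have $\mb P(\cE_t)\bphi=\bphi=\mb\Pi_t\bphi$. For $t>v$,
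\[
\|\mb P(\cE_t)\bphi\|=\operatorname{dist}(\bphi,\cU_v\cap\cV_{v,t})\ge\operatorname{dist}(\bphi,\cV_{u,t})=\|\mb\Pi_t\bphi\| .
\]
Hence $\bphi^T\mb B_v\bphi\ge\bphi^T\mb F\bphi$, and (\ref{X}) yields
\[
X_{u,v}(\mb e)\le\max_{\bphi\in\operatorname{range}\mb\Pi_v}\big(2\bphi^T\mb e-\bphi^T\mb F\bphi\big)=\mb e^T\mb F^{-1}\mb\Pi_v\mb e .
\]
Multiplying by $\lambda_v$ and summing over $v\ge u$ gives $\mb e^T\mb F^{-1}\mb F\mb e=\|\mb e\|^2$.
\end{IEEEproof}

\section{Main Results}
Define
\begin{equation}\label{J}
J=\sum_{v=1}^L\lambda_vI(\mb s_v;\bar{\mb y}_v\,|\,\mb y_{p(v)}).
\end{equation}
We call the observations \emph{Markov} if their density factors as $p(\mb y_0)\prod_{v\ge1}p(\mb y_v|\mb y_{p(v)})$. Independent observations are a special case. For Markov observations, $J=0$.

\begin{theorem}\label{main}
For every tree, every choice of branches, all positive weights and every $\Del\succ\mb 0$, the RDF (\ref{rdf}) satisfies, in the limit (\ref{hr}),
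\begin{equation}\label{RD}
\Rh(\mb D)-\Gamma-J-\frac\rho2\log\kappa-o(1)\ \le\ R(\mb D)\ \le\ \Rh(\mb D)-\Gamma+c\rho+o(1),
\end{equation}
where $c=\frac12+\frac54\log2$ nats, which is less than $1.98$ bits. If $r_v$ is constant on each branch, one may take $c=\frac12+\frac14\log2$ nats, which is less than $0.98$ bits.
\end{theorem}

On a line with Markov observations, both correction terms on the left vanish. There $\Rh(\mb D)-\Gamma$ gives the RDF within two bits per transmitted dimension, and within one bit if the first node has a $\mb C_1$ of rank $n_x$.

The two subsections below prove the two inequalities. Both use the dual form of (\ref{hop}):
\begin{equation}\label{dual}
\Rh(\mb D)=\frac\rho2\log\frac1\eps+\sup_{\mb G\succ\mb 0}\Psi(\mb G),
\end{equation}
\begin{equation}\label{Psi}
\Psi(\mb G)=\sum_{v=1}^L\frac{\lambda_v}2\log|\mb G^{1/2}\mb K_v\mb G^{1/2}|-\frac12\sum_{v=1}^Lr_vf(\lambda_v)+\frac{\rho-\tr(\mb G\Del)}2 .
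\end{equation}
To see this, scale the $\mb Q_v$ by $\eps$ and attach a multiplier $\mb G/2\succeq\mb 0$ to the constraint. The program is convex and strictly feasible, so there is no duality gap. For $\mb G=\mb I$, the Lagrangian is minimized by $\mb Q_v=\lambda_v\mb P(\cU_v)$, with value $\Psi(\mb I)$. Any $\mb G\succ\mb 0$ is reduced to this case by replacing $\mb x$ with $\mb G^{1/2}\mb x$. Singular multipliers can be ignored, since adding $t\mb I$ to $\mb G$ lowers the dual value by at most $\frac t2\tr\Del$.

The same change of coordinates leaves $R(\mb D)$, $\Gamma$, $J$ and $\rho$ unchanged, and turns $\Psi(\mb G)$ into $\Psi(\mb I)$.

\subsection{Upper Bound}\label{upper}
Let
\[
\psi(\Del)=\limsup_{\eps\to0}\Big[R(\Sig_{\mb x|\mb y}+\eps\Del)-\frac\rho2\log\frac1\eps\Big].
\]
This function is nonincreasing and satisfies $\psi(t\Del)=\psi(\Del)-\frac\rho2\log t$. It is finite by Lemma~\ref{code} below and Section~\ref{lower}, and it is therefore continuous on $\Del\succ\mb 0$. Time sharing makes it midpoint convex, and hence convex.

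A \emph{frame} is a finite family of vectors $\bphi_k\in\mathbb R^{n_x}$, each with an interval $\beta_k$ on some branch and a number $q_k>0$, such that:
\begin{enumerate}
\item $\bphi_k\perp\cV_v$ for every $v\in\beta_k$ other than the first element of $\beta_k$;
\item for every $v$, the matrix $\mb\Phi_v$ with rows $\{\bphi_k^T:v\in\beta_k\}$ maps $\cU_v$ bijectively onto $\mathbb R^{r_v}$.
\end{enumerate}
If $\beta_k$ starts at $v$, let $\bs\theta_k\in\cU_v$ be the vector with $\bphi_j^T\bs\theta_k=1\{j=k\}$ for all rows $\bphi_j^T$ of $\mb\Phi_v$.

\begin{lemma}\label{code}
For every frame with $\mb E=\sum_kq_k\bs\theta_k\bs\theta_k^T\succ\mb 0$,
\begin{equation}\label{framecost}
\psi(\mb E)\le\sum_{v=1}^L\frac{\lambda_v}2\log|\mb\Phi_v\mb K_v\mb\Phi_v^T|-\frac12\sum_k\lambda(\beta_k)\log q_k .
\end{equation}
\end{lemma}
\begin{IEEEproof}
We use two facts from \cite{zamir}. With a subtractive dither that is uniform on the Voronoi cell, the error of a lattice quantizer is uniform on that cell and independent of the input. Moreover, there are lattices in $\mathbb R^N$ whose normalized second moments $G_N$ tend to $1/(2\pi e)$. Give each $k$ an independent dither and a copy of such a lattice with second moment $\eps q_k$ per sample. Its cell volume is $(\eps q_k/G_N)^{N/2}$.

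Suppose that node $v$ has recovered a block of estimates $\hat{\mb s}_u\in\cU_u$ from each child $u$. It forms $\tilde{\mb s}_v=\mb C_v\mb y_v+\sum_u\hat{\mb s}_u$. For each $k$ whose interval starts at $v$, it quantizes the block $\bphi_k^T\tilde{\mb s}_v$, with error $\nu_k$. It then sets
\begin{equation}\label{update}
\hat{\mb s}_v=\tilde{\mb s}_v+\sum_{k:\,\beta_k\text{ starts at }v}\bs\theta_k\nu_k .
\end{equation}
For these $k$, the block $\bphi_k^T\hat{\mb s}_v$ is the quantizer output. For any other row of $\mb\Phi_v$,
\[
\bphi_k^T\hat{\mb s}_v=\bphi_k^T\tilde{\mb s}_v=\bphi_k^T\hat{\mb s}_{v-1},
\]
because $\tilde{\mb s}_v-\hat{\mb s}_{v-1}\in\cV_v$. By induction, every component of $\mb\Phi_v\hat{\mb s}_v$ lies on its own dithered lattice. Node $v$ sends these $r_v$ lattice points, which determine $\hat{\mb s}_v$.

The errors $\nu_k$ have zero mean and are independent of each other and of $\mb y$. Hence $\hat{\mb s}_v-\mb s_v$ has time-averaged covariance $O(\eps)$, and the final error $\sum_k\bs\theta_k\nu_k$ has time-averaged covariance $\eps\mb E$.

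To bound the rate, add to $\mb\Phi_v\hat{\mb s}_v$ an independent vector that is uniform on the product of the Voronoi cells. Given $\mb y_{p(v)}$ and the dithers, the differential entropy of the sum equals the entropy of $\mb\Phi_v\hat{\mb s}_v$ plus the logarithm of the volume of that product. The Gaussian bound on differential entropy gives, uniformly in $N$,
\begin{equation}\label{ent}
\frac1NH\big(\mb\Phi_v\hat{\mb s}_v\,\big|\,\mb y_{p(v)},\text{dithers}\big)\le\frac12\log\frac{|\mb\Phi_v\mb K_v\mb\Phi_v^T|}{\prod_{k:\,v\in\beta_k}\eps q_k}+\frac{r_v}2\log(2\pi eG_N)+O(\eps).
\end{equation}
Random binning over many blocks \cite{sw} delivers the lattice points at any larger rate with vanishing error probability. Let the fusion center project its estimate of $\mb s$ onto a ball whose squared radius is a large constant times the total number of samples. The projection is inactive with probability tending to one, and it makes the contribution of decoding errors to the distortion vanish.

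The expected error covariance lies in the convex hull of the error covariances of the individual realizations of dithers and bins. Time sharing among finitely many of them therefore gives a deterministic code with error covariance at most $(1+t)\eps\mb E$, for any $t>0$. Letting $N\to\infty$, then $\eps\to0$, and then $t\to0$ proves (\ref{framecost}).
\end{IEEEproof}

If all intervals are single links and the $\bphi_k$ are eigenvectors of the $\mb Q_v$, this code achieves $\Rh(\mb D)+o(1)$. To do better, one would like the intervals to be the bars. The corresponding $\bphi_k$ may, however, be nearly dependent, which makes the $\bs\theta_k$ arbitrarily long. We therefore cut the bars into nested pieces, for which an orthonormal frame always exists.

Take a nested family on each branch, and write $\cW(\gamma)=\cW(u,v)$ for $\gamma=[u,v]$. For a member $\gamma$, let $\gamma'$ be the smallest member strictly containing it, with $\cW(\gamma')=\{\mb 0\}$ if there is none. Then $\cW(\gamma')\subseteq\cW(\gamma)$. Put an orthonormal basis of $\cW(\gamma)\ominus\cW(\gamma')$ into the frame, with $\beta_k=\gamma$ and $q_k=\lambda(\gamma)$.

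The first frame condition holds by (\ref{rank}). The members containing $v$ form a chain ending in $\{v\}$, and $\cW(v,v)=\cU_v$. So the rows of $\mb\Phi_v$ are an orthonormal basis of $\cU_v$. It follows that
\[
\bs\theta_k=\bphi_k,\qquad |\mb\Phi_v\mb K_v\mb\Phi_v^T|=|\mb K_v|,\qquad \mb E=\sum_v\lambda_v\mb P(\cU_v)\succ\mb 0,\qquad \tr\mb E=\rho .
\]
The number of frame vectors with interval $\gamma$ is $\dim\cW(\gamma)-\dim\cW(\gamma')$. This is the number of bars in $\cB^\perp$ that have $\gamma$ as a piece. By Lemmas~\ref{nest} and~\ref{growth}, some choice of the nested families therefore satisfies
\[
\frac12\sum_kf(\lambda(\beta_k))\ge\Gamma^\perp+\frac12\sum_vr_vf(\lambda_v)-\Big(\frac12+\frac{\log2}4\Big)\rho\ge\Gamma+\frac12\sum_vr_vf(\lambda_v)-c\rho .
\]
We insert this in (\ref{framecost}), carrying out the construction in the coordinates $\mb G^{1/2}\mb x$. For every $\mb G\succ\mb 0$, we obtain a matrix $\mb E\succ\mb 0$ with $\tr(\mb G\mb E)=\rho$ and
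\begin{equation}\label{lag}
\psi(\mb E)+\tfrac12\tr\big(\mb G(\mb E-\Del)\big)\le\Psi(\mb G)-\Gamma+c\rho .
\end{equation}

It remains to meet the given constraint $\Del$. Let $-\mb G_0/2$ be a subgradient of $\psi$ at $\Del$. Then $\mb G_0\succeq\mb 0$ by monotonicity. Applying (\ref{lag}) with $\mb G=\mb G_0+t\mb I$ gives
\[
\psi(\Del)\le\psi(\mb E)+\tfrac12\tr\big(\mb G_0(\mb E-\Del)\big)\le\sup_{\mb G\succ\mb 0}\Psi(\mb G)-\Gamma+c\rho+\tfrac t2\tr\Del .
\]
Letting $t\to0$ and using (\ref{dual}) proves the upper bound in (\ref{RD}).

\subsection{Lower Bound}\label{lower}
\begin{lemma}\label{conv}
Let $(\mb B_v)$ be admissible and $d>0$. Every code that estimates $\mb s$ with mean-squared error at most $\eps d$ per sample satisfies
\begin{equation}\label{conveq}
\sum_{v=1}^L\lambda_vR_v\ge\sum_{v=1}^L\frac{\lambda_v}2\log\frac{|\mb K_v|}{|\kappa\eps\mb B_v|}+\frac{\rho-d}2-J-O(\sqrt\eps),
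\end{equation}
where the last term depends neither on the code nor on $N$.
\end{lemma}
\begin{IEEEproof}
Random vectors in this proof stand for blocks of $N$ samples. Linear maps act on each sample, and quadratic forms are summed over the block.

Choose $\eta>0$ with $\eta\mb I\prec\Sig_{\mb y}$, and realize $\mb y$ as $\bxi+\mb z$. Here $\bxi$ and $\mb z=(\mb z_0,\dots,\mb z_L)$ are independent Gaussian vectors and $\Sig_{\mb z}=\eta\mb I$. Given $\bxi$, the observations of different nodes are independent. Hence
\begin{equation}\label{split}
NR_v\ge H(m_v|\bar{\mb y}_v)=I(\bxi;m_v|\bar{\mb y}_v)+H(m_v|\bxi).
\end{equation}

\emph{The first term.} The pair $(m_v,\bar{\mb y}_v)$ determines the output of the fusion center. It therefore yields an estimate of $\mb s_v$ with mean-squared error at most $\eps d$. Substitute this estimate for $\mb s_v$ in the linear estimator $E[\bxi|\mb s_v,\bar{\mb y}_v]$. The resulting error has time-averaged second-moment matrix $\Sig_{\bxi|\mb s_v\bar{\mb y}_v}+O(\sqrt\eps)$, and $\Sig_{\bxi|\mb s_v\bar{\mb y}_v}\succeq\Sig_{\bxi|\mb y}\succ\mb 0$. The Gaussian bound on $h(\bxi|m_v,\bar{\mb y}_v)$ gives
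\begin{equation}\label{first}
I(\bxi;m_v|\bar{\mb y}_v)\ge I(\bxi;\mb s_v|\bar{\mb y}_v)-O(N\sqrt\eps)=\frac N2\log\frac{|\Sig_{\mb s_v|\bar{\mb y}_v}|}{|\Sig_{\mb s_v|\bxi}|}-O(N\sqrt\eps).
\end{equation}

\emph{Error increments.} Define
\[
\mb e_v=\mb s_v-E[\mb s_v|m_v,\bxi],\qquad \bs\zeta_v=\mb e_v-\sum_{u:\,p(u)=v}\mb e_u ,
\]
and let $\mathcal G_v$ be the $\sigma$-field generated by $(\bxi,m_v,\bar{\mb y}_v)$. Conditional independence gives $E[\mb e_v|\mathcal G_v]=\mb 0$. For a child $u$ of $v$ we have $\mathcal G_v\subseteq\mathcal G_u$, so $E[\bs\zeta_v|\mathcal G_v]=\mb 0$.

The increment $\bs\zeta_u$ is a function of $\bxi$, $\mb y_u$ and the messages received by $u$. It is thus $\mathcal G_v$-measurable whenever $u\notin T_v$. Of two distinct nodes, one lies outside the subtree of the other, so the $\bs\zeta_v$ are mutually uncorrelated. Their sum is the error of the best estimate of $\mb s$ from $\bxi$ and the data of the fusion center. Hence $\sum_vE\|\bs\zeta_v\|^2\le N\eps d$.

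On a branch, let $\bs\delta_u$ be the sum of the increments over $T_u\setminus T_{u-1}$. These vectors are uncorrelated, and $\mb e_v=\sum_{u\le v}\bs\delta_u$. Each $\bs\delta_u$ takes values in $\cU_u$ and depends only on $\bxi$ and the observations in $T_u$. The increment of a node is used once for each branch that its route meets. Therefore
\begin{equation}\label{budget}
\sum_{\text{branches}}\ \sum_uE\|\bs\delta_u\|^2\le\kappa N\eps d .
\end{equation}

\emph{The second term.} Fix $v$ on a branch. For $u\le v$, let $\mb t_u\in\cV_{u,v}$ attain the minimum in (\ref{X}) for $\mb e=\bs\delta_u$. It is a linear function of $\bs\delta_u$. Define
\[
\mb w=\mb s_v-\sum_{u\le v}\mb t_u .
\]
We show that $\mb w$ has almost the entropy of $\mb s_v$, while the part $\mb t_u$ of each earlier error no longer counts against its description by $m_v$.

Split $\mb t_u$ linearly as $\sum_{j=u+1}^v\mb t_{u,j}$ with $\mb t_{u,j}\in\cV_j$. Put $\bs\tau_j=\sum_{u<j}\mb t_{u,j}$ and $\mb g_j=\sum_{i\in T_j\setminus T_{j-1}}\mb C_i\mb z_i$. Then
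\[
\mb s_v=E[\mb s_v|\bxi]+\sum_{j\le v}\mb g_j,\qquad \mb w=E[\mb s_v|\bxi]+\sum_{j\le v}(\mb g_j-\bs\tau_j).
\]
The Gaussian vector $\mb g_j$ is nondegenerate on $\cV_j$. It is independent of $\bxi$ and the observations in $T_{j-1}$, and these determine $\bs\tau_j\in\cV_j$ and all the earlier summands. The chain rule, convexity and data processing for relative entropy give
\[
E\,D\big(P_{\mb w|\bxi}\,\|\,P_{\mb s_v|\bxi}\big)\le\frac12\sum_{j\le v}E\big[\bs\tau_j^T\Sig_{\mb g_j}^{-1}\bs\tau_j\big]=O(N\eps).
\]
The logarithm of the density $p_{\mb s_v|\bxi}$ on $\cU_v$ is quadratic, and $E\|\mb w-\mb s_v\|^2=O(N\eps)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hw}
h(\mb w|\bxi)=-E\log p_{\mb s_v|\bxi}(\mb w|\bxi)-E\,D\big(P_{\mb w|\bxi}\,\|\,P_{\mb s_v|\bxi}\big)\ge\frac N2\log|2\pi e\Sig_{\mb s_v|\bxi}|-O(N\sqrt\eps).
\end{equation}
On the other hand, $\mb w-E[\mb s_v|m_v,\bxi]=\sum_{u\le v}(\bs\delta_u-\mb t_u)$ is a sum of uncorrelated terms. Bounding its entropy by the cross-entropy with $\mathcal N(\mb 0,\kappa\eps\mb B_v)$ gives
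\begin{equation}\label{hwm}
h(\mb w|m_v,\bxi)\le\frac N2\log|2\pi\kappa\eps\mb B_v|+\frac1{2\kappa\eps}\sum_{u\le v}E\,X_{u,v}(\bs\delta_u).
\end{equation}

\emph{Summation.} Since $H(m_v|\bxi)\ge h(\mb w|\bxi)-h(\mb w|m_v,\bxi)$, equations (\ref{split}), (\ref{first}), (\ref{hw}) and (\ref{hwm}) yield
\[
R_v\ge\frac12\log\frac{|\Sig_{\mb s_v|\bar{\mb y}_v}|}{|\kappa\eps\mb B_v|}+\frac{r_v}2-\frac1{2\kappa\eps N}\sum_{u\le v}E\,X_{u,v}(\bs\delta_u)-O(\sqrt\eps).
\]
Multiply by $\lambda_v$ and sum over all links. By (\ref{adm}) and (\ref{budget}), the terms containing $X_{u,v}$ total at most $d/2$. Finally, $\frac12\log(|\mb K_v|/|\Sig_{\mb s_v|\bar{\mb y}_v}|)=I(\mb s_v;\bar{\mb y}_v|\mb y_{p(v)})$ for a single sample, which produces $J$.
\end{IEEEproof}

Apply Lemma~\ref{conv} with $d=\tr\Del$ and the matrices of Lemma~\ref{life}. These satisfy
\[
\sum_v\lambda_v\log|\mb B_v|\le\sum_{\beta\in\cB}f(\lambda(\beta))=2\Gamma+\sum_vr_vf(\lambda_v).
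\]
We obtain
\[
R(\mb D)\ge\frac\rho2\log\frac1\eps+\Psi(\mb I)-\Gamma-J-\frac\rho2\log\kappa-o(1).
\]
By a change of coordinates, the same holds with $\Psi(\mb G)$ for each fixed $\mb G\succ\mb 0$. Letting $\eps\to0$ and then taking the supremum in (\ref{dual}) proves the lower bound, and with it Theorem~\ref{main}.

\section{Special Cases}
We first bound $J$ in the acoustic model, whose observations are in general not Markov.

\begin{corollary}
Let $\mb y_v=\mb H_v\mb x+\mb n_v$, with noises independent of each other and of $\mb x$. Let $\mathrm{snr}$ be the largest eigenvalue of $\Sig_{\mb x}\sum_{v\ge1}\mb H_v^T\Sig_{\mb n_v}^{-1}\mb H_v$. Then the two sides of (\ref{RD}) differ by at most $c+\frac12\log\big(\kappa(1+\mathrm{snr})\big)+o(1)$ per transmitted dimension.
\end{corollary}
\begin{IEEEproof}
We have $I(\mb s_v;\bar{\mb y}_v|\mb y_{p(v)})\le I(\mb s_v;\bar{\mb y}_v)\le I(\mb s_v;\mb x)$. There are at most $r_v$ canonical correlations between $\mb s_v$ and $\mb x$, and each has square at most $\mathrm{snr}/(1+\mathrm{snr})$. So $J\le\frac\rho2\log(1+\mathrm{snr})$.
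\end{IEEEproof}

The remaining results concern lines. We speak of \emph{single-microphone nodes in general position} if each $\cV_v$ is spanned by a unit vector $\mb a_v$ and any $n_x$ consecutive vectors $\mb a_v$ are linearly independent. Then $r(u,v)=\min(v,n_x)-\min(v-u,n_x)$, and the bars are
\begin{equation}\label{window}
\beta_k=[k,\min(k+n_x-1,L)],\qquad k=1,\dots,L .
\end{equation}

\begin{corollary}\label{waste}
Consider a line of single-microphone nodes in general position, with unit weights and any correlation. If $L$ is large enough in terms of $n_x$, then for every $\Del\succ\mb 0$ and all sufficiently small $\eps$, the excess $\Rh(\mb D)-R(\mb D)$ is at least $\frac12\log_2n_x-2$ bits per transmitted dimension.
\end{corollary}
\begin{IEEEproof}
All but $n_x-1$ of the bars (\ref{window}) have length $n_x$, so $\Gamma/\rho\to\frac12\log n_x$ as $L\to\infty$. Now use the upper bound in (\ref{RD}).
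\end{IEEEproof}

At the other extreme, if every $\mb C_v$ has rank $n_x$, then $\Gamma=0$. On a line with Markov observations, hop-by-hop coding is then optimal up to $o(1)$. The lower bound is also attained in the following case.

\begin{proposition}\label{commute}
Consider a line with Markov observations. Suppose that, in some coordinate system, $\Del$ is diagonal and every $\cV_v$ is spanned by coordinate vectors. Then $R(\mb D)=\Rh(\mb D)-\Gamma+o(1)$.
\end{proposition}
\begin{IEEEproof}
Rescale the coordinates so that $\Del=\mb I$. For coordinate $i$, start a new interval at every node $v$ whose $\cV_v$ contains the $i$th coordinate vector. Let it run up to the link before the next such node, or to link $L$. Exactly $r(u,v)$ of these intervals contain $[u,v]$, so they are the bars. Let $\Lambda_i$ be the total weight of the bars of coordinate $i$.

Attach the $i$th coordinate vector to each of these bars $\beta$, with $q=\lambda(\beta)/\Lambda_i$. This is a frame with $\mb E=\mb I$. Since $\sum_i\Lambda_i=\rho$, the right side of (\ref{framecost}) equals $\Psi(\mb G)-\Gamma$ for $\mb G=\operatorname{diag}\{\Lambda_i\}$. By (\ref{dual}), $R(\mb D)\le\Rh(\mb D)-\Gamma+o(1)$, which matches (\ref{RD}).
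\end{IEEEproof}

The next exact solution needs no common coordinate system. It holds on an open set of sensing directions, and in its optimal code each node quantizes a single scalar per sample. Let $W_v=\{k:v\in\beta_k\}$ with the bars (\ref{window}), let $\mb A_v$ have columns $\mb a_k$, $k\in W_v$, and put $\ell_k=\lambda(\beta_k)$.

\begin{proposition}\label{exact}
There is an $\eta_0>0$, depending only on $n_x$ and $\max_v\lambda_v/\min_v\lambda_v$, with the following property. Consider a line of single-microphone nodes in general position with Markov observations, and suppose that $|\mb a_j^T\mb a_k|\le\eta_0$ whenever $0<|j-k|<n_x$. If the mean-squared error is limited to $\tr\Sig_{\mb x|\mb y}+\eps\rho$, the minimum weighted sum-rate is
\begin{equation}\label{exacteq}
\sum_{v=1}^L\frac{\lambda_v}2\log\frac{|\mb K_v|}{\eps^{r_v}|\mb A_v^T\mb A_v|}-\frac12\sum_{k=1}^L\ell_k\log\ell_k+o(1).
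\end{equation}
This is also $R(\mb D)$ for $\Del=\sum_k\ell_k\mb a_k\mb a_k^T$. For $n_x=2$ and equal weights, one may take $\eta_0=\frac12$.
\end{proposition}
\begin{IEEEproof}
Let $\bphi_k$ be the shortest vector with $\bphi_k^T\mb a_k=1$ and $\bphi_k^T\mb a_j=0$ for the other $j\in\beta_k$. Then $\mb\Phi_v\mb A_v$ is triangular with unit diagonal. With $q_k=\ell_k$ we get a frame in which $\bs\theta_k=\mb a_k$ and $|\mb\Phi_v\mb K_v\mb\Phi_v^T|=|\mb K_v|/|\mb A_v^T\mb A_v|$. Its matrix $\mb E$ is the stated $\Del$, which has trace $\rho$. Lemma~\ref{code} shows that (\ref{exacteq}) is achievable.

For the converse, let $\bphi_{k,v}=\bphi_k$ for $v>k$, and define $\bphi_{k,k}$ by $\sum_{v\in\beta_k}\lambda_v\bphi_{k,v}=\ell_k\mb a_k$. Then $\bphi_{k,v}^T\mb a_k=1$, and $\bphi_{k,v}^T\mb a_j=0$ for $k<j\le v$. Define $\mb B_v$ by
\[
\mb e^T\mb B_v^{-1}\mb e=\sum_{k\in W_v}\frac{(\bphi_{k,v}^T\mb e)^2}{\ell_k},\qquad\mb e\in\cU_v .
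\]
By triangularity, $|\mb B_v|=|\mb A_v^T\mb A_v|\prod_{k\in W_v}\ell_k$, and the minimization in (\ref{X}) removes exactly the terms with $k>u$. The left side of (\ref{adm}) is thus $\mb e^T\mb M_u\mb e$, where
\[
\mb M_u=\sum_{k\in W_u}\ \sum_{v\in\beta_k,\,v\ge u}\frac{\lambda_v}{\ell_k}\bphi_{k,v}\bphi_{k,v}^T .
\]
The choice of $\bphi_{u,u}$ gives $\mb M_u\mb a_u=\mb a_u$ exactly.

If all the inner products in the hypothesis vanish, then $\bphi_{k,v}=\mb a_k$, and the other eigenvalues of $\mb M_u$ are at most $1-\min_k\lambda_k/\ell_k$. For small $\eta_0$, the eigenvalues move by at most a constant times $\eta_0$, with a constant depending only on $n_x$ and the ratio of the weights. The second largest eigenvalue then stays below one. Since one is an eigenvalue, $\mb M_u\preceq\mb I$.

For $n_x=2$ and equal weights, let $\alpha_u$ be the angle between $\mb a_u$ and $\mb a_{u+1}$. The other eigenvalue of $\mb M_u$ is $1/(2\sin^2\alpha_{u-1})+\cot^2\alpha_u$, with a term omitted at either end of the line. For $\eta_0=\frac12$ this is at most $\frac23+\frac13=1$.

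In both cases $(\mb B_v)$ is admissible, and Lemma~\ref{conv} with $d=\rho$ gives (\ref{exacteq}).
\end{IEEEproof}

Finally, we show that a formula for the saving in terms of $r(u,v)$ cannot be exact in general.

\begin{proposition}\label{sharp}
For every $c'<\frac12$ there are two lines with independent observations, unit weights, $r_v=n_x$ for all $v$, and the same $\Del$ and $r(u,v)$, such that $R(\mb D)-\Rh(\mb D)+\Gamma$ is $o(1)$ for the first and at least $c'\rho-o(1)$ for the second.
\end{proposition}
\begin{IEEEproof}
Let $\Del=L\mb I$ and $\mb C_1=\mb I$. Let the other $\mb C_v$ be column vectors, any $n_x$ consecutive ones being independent. Then $r(u,v)=\max(n_x-v+u,0)$, $\rho=n_xL$, and $\Gamma/\rho\to\frac12\log n_x$ as $L\to\infty$. By concavity, the minimum in (\ref{hop}) is attained at $\mb Q_v=\eps\mb I$.

In the first line the columns cycle through the coordinate vectors, and Proposition~\ref{commute} applies. In the second, let $\mb C_v=(1,\alpha v,\dots,(\alpha v)^{n_x-1})^T$ for $v\ge2$. Taking divided differences shows that, as $\alpha\to0$, the space $\cV_{u,v}$ tends to the span of the first $\min(v-u,n_x)$ coordinate vectors. For $\mb B_v=\operatorname{diag}\{1,2,\dots,n_x\}$, it follows that
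\[
X_{u,v}(\mb e)\to\sum_{i>v-u}\frac{e_i^2}i .
\]
Coordinate $i$ appears for at most $i$ values of $v\ge u$, so these limits sum to at most $\|\mb e\|^2$. Hence, for any $t>0$, the matrices $(1+t)\mb B_v$ are admissible once $\alpha$ is small. Lemma~\ref{conv} with $d=\rho$ gives
\[
\frac{R(\mb D)-\Rh(\mb D)+\Gamma}\rho\ge\frac\Gamma\rho-\frac{\log n_x!}{2n_x}-\frac{\log(1+t)}2-o(1).
\]
Since $\frac12\log n_x-\frac1{2n_x}\log n_x!\to\frac12$, it suffices to choose $n_x$ large, $L$ large, $t$ small and $\alpha$ small, in that order.
\end{IEEEproof}

For lines with Markov observations and constant $r_v$, Theorem~\ref{main} locates the RDF within $\frac12+\frac14\log2$ nats per dimension. By Proposition~\ref{sharp}, replacing $\Gamma$ with any other function of $r(u,v)$ and the weights could narrow this range by at most a quarter of a bit.

\section{Conclusions}
When sensors have deficient rank, the sum of the local RDFs can exceed the network sum-rate by an unbounded amount per dimension. At high resolution and for Markov observations, the excess is given by the interval formula (\ref{gamma}). The error of the formula is below two bits per dimension on any line, with a further $\frac12\log_2\kappa$ bits on a tree. The code that attains the upper bound passes quantized functionals of the partial sum through nested groups of nodes without requantizing them.

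We have not determined the exact high-resolution constant for arbitrary sensor geometry, and by Proposition~\ref{sharp} it depends on more than the ranks $r(u,v)$. For observations that are not Markov the term $J$ remains in the gap, because our code uses only the side information of the next node. Our bounds are also asymptotic in the distortion, and a version that is uniform over all distortions is open.

\end{document}
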